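\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}\par\medskip}
\newcommand{\proofof}[1]{\smallskip\par\noindent{\sl Proof of #1}:\enspace}
\newenvironment{proof}{\noindent{\it Proof\/}:}{\qed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{On Deterministic Fixed-Order Algorithms for\\ Submodular Maximization and Submodular MAX SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized double greedy algorithm decides $n$ items irrevocably, in a fixed order, with $O(1)$ value queries per item. Its performance guarantee is $\frac12$ for maximizing a nonnegative submodular function and $\frac34$ for submodular MAX SAT. Poloczek, Williamson, and van Zuylen asked whether a deterministic algorithm that decides the items irrevocably in a fixed order must fall short of $\frac12$, given a reasonable limit on its number of queries. We show that it must, and that the right limit is linear in $n$.

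For some $\delta>0$ and all large $n$, no such algorithm with $\delta n$ queries per item achieves $0.495$, whichever sets it queries. For submodular MAX SAT, the best guarantee of such an algorithm with $o(n)$ queries per item is exactly $\frac23$. With $O(n/\epsilon)$ queries per item the guarantees rise to $\frac12-\epsilon$ and $\frac34-\epsilon$. Earlier bounds applied only to algorithms whose queries cannot distinguish among the future items. For unconstrained maximization we prove two further results. If the number of queries per item is bounded independently of $n$, then $\frac13$ is optimal. If instead a deterministic algorithm may choose the order, then $O(\epsilon^{-4})$ queries per decision give $\frac12-\epsilon$.
\end{abstract}

\section{Introduction}

In {\em unconstrained submodular maximization} we have a set $V$ of $n$ items and an oracle for a nonnegative submodular function $w$ on the subsets of $V$, and we want a set of maximum value. In {\em submodular MAX SAT}, introduced by Azar, Gamzu, and Roth \cite{AGR}, we have clauses over $n$ boolean variables and an oracle for a monotone submodular function on sets of clauses. We want an assignment whose set of satisfied clauses has maximum value. An algorithm has performance guarantee $\alpha$ if the (expected) value of its solution is always at least $\alpha$ times the optimum.

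Feige, Mirrokni, and Vondr\'ak \cite{FMV} showed that any constant guarantee above $\frac12$ for the first problem takes exponentially many queries. The corresponding barrier for the second is $\frac34$ \cite{MSV}. In 2012, Buchbinder, Feldman, Naor, and Schwartz \cite{BFNS} matched both bounds with the randomized double greedy algorithm. It visits the items in any prescribed order, spends a constant number of queries on each, and never revises a decision. Without its coin flips, its guarantees are $\frac13$ and $\frac23$.

Poloczek, Williamson, and van Zuylen \cite{PWZ} explained the MAX SAT version as a greedy rule for the midpoint between a lower and an upper bound. They ended by asking whether the randomness is necessary. In particular, they suggested that $\frac12$ might be out of reach for deterministic algorithms that decide the items irrevocably in a fixed order. They also noted that such a statement needs some limit on the number of queries, and they left open what the limit should be.

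Later work approached this question from two sides. Buchbinder and Feldman \cite{BF} gave a deterministic $\frac12$-approximation algorithm, which Pena and Borodin \cite{PB} adapted to submodular MAX SAT. Poloczek, Schnitger, Williamson, and van Zuylen \cite{PSWZ} gave a deterministic two-pass $\frac34$-approximation algorithm for ordinary MAX SAT. Each of these algorithms goes through the whole instance before it commits to anything.

On the negative side, Poloczek \cite{Poloczek} proved bounds for deterministic priority algorithms for MAX SAT. Huang and Borodin \cite{HB} studied {\em double-sided myopic} algorithms, which may query only subsets of the items seen so far and the complements of these subsets. Using work of Bar-Noy and Lampis \cite{BL}, they showed that such an algorithm cannot beat $\frac{2}{3\sqrt3}\approx 0.385$ if it is deterministic and the order is fixed. A myopic query contains either all of the future items or none of them. These bounds therefore do not apply to an algorithm that makes even one query of another kind.

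In this paper we answer the question of \cite{PWZ} with no restriction on which sets are queried. We show that a deterministic algorithm with subexponentially many queries must make $\Omega(n)$ of them {\em before it decides the first item} if it is to achieve $0.495$ for unconstrained maximization. For submodular MAX SAT we obtain the exact constant. A deterministic algorithm that sets the first variable after $o(n)$ queries cannot beat $\frac23$, so it does no better than deterministic double greedy. Both query bounds are tight up to constant factors, since $O(n/\epsilon)$ queries give $\frac12-\epsilon$ and $\frac34-\epsilon$. Thus, in the oracle model, a derandomization has to pay for a constant fraction of a pass over the input before it starts to commit. Against algorithms with $o(n)$ queries per item, the bounds hold even when every single item has a vanishing effect on the objective.

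For unconstrained maximization we go further. The best deterministic fixed-order guarantee is exactly $\frac13$ if the number of queries before the $i$th decision is bounded by a function of $i$ alone. With $O(n/(\epsilon\log n))$ queries per item, $\frac49-\epsilon$ is possible. The best constant for sublinear query bounds therefore lies between $\frac49$ and $0.495$; we do not determine it. Finally, we show that the fixed order is essential. A deterministic algorithm that picks the next item itself can achieve $\frac12-\epsilon$ with $O(\epsilon^{-4})$ queries between consecutive irrevocable decisions.

The idea of the lower bounds is as follows. The adversary begins by answering according to a function that is symmetric in the later items and favors neither decision on the first item. After the decision, it divides the later items into classes so that each set queried so far has exactly the same density in every class. Each query imposes only a few linear equations, so this can be done while splitting only a few items between classes. The classes then receive different roles, chosen to make the decision wrong. For submodular MAX SAT the roles come from a formula with three clauses.

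For unconstrained maximization this is not enough, because one greedy decision never loses more than half of the optimum. The loss has to come on top of the factor $\frac12$ of \cite{FMV}. It must also more than offset the gain from the same decision, and the function must stay nonnegative. We achieve this by a cubic term that couples a class of items the algorithm can no longer use to a class carrying the hard instance of \cite{FMV}.

After fixing notation in Section \ref{sec:notation}, we present the adversary and the bound for submodular MAX SAT in Section \ref{sec:sat}. Section \ref{sec:usm} proves the bound for unconstrained maximization, and Section \ref{sec:third} proves the bound of $\frac13$. The algorithms are in Section \ref{sec:alg}, and Section \ref{sec:conc} lists what remains open.

\section{Notation}
\label{sec:notation}

Let $V=[n]=\{1,\ldots,n\}$ and $z_+=\max(z,0)$. We write $T+v$ and $T-v$ for adding and removing an element, and $w(v\mid T)=w(T+v)-w(T)$. A function $w$ is submodular if $w(v\mid T+v')\le w(v\mid T)$ for all distinct $v,v'\notin T$. This condition is symmetric in $v$ and $v'$. Submodularity is preserved by sums and by complementing the argument. If $\mu$ assigns numbers to elements, then $\mu(T)=\sum_{v\in T}\mu(v)$.

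We treat submodular MAX SAT as a problem on the $2n$ literals, as in \cite{AGR,BFNS}. For a set $T$ of literals, let $w(T)$ be the value of the set of clauses that contain a literal of $T$. Then $w$ is monotone and submodular, and we assume $w(\emptyset)=0$. An assignment is a set with one literal of each variable. Conversely, every such $w$ arises from the formula consisting of all $2n$ unit clauses, for which a query on clauses is the same as a query on literals. Our lower bound uses this formula.

In both problems a solution is given by bits $x_1,\ldots,x_n$; in the unconstrained problem, $x_i=1$ means that item $i$ is included. We denote the algorithm's solution by $S$, a fixed optimal solution by $O$, and its value by $\OPT$.

A {\em fixed-order algorithm} sets $x_1,\ldots,x_n$ irrevocably, in this order. It makes {\em $q$ queries per item} if it makes at most $q$ queries before the first decision and at most $q$ between any two consecutive decisions. It knows $n$, may query any set at any time, and has unlimited memory and computing power. We may assume that it respects its query bounds whatever answers it receives.

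\section{The Adversary and Submodular MAX SAT}
\label{sec:sat}

The next lemma lets the adversary choose the roles of most items after it has seen the queries.

\begin{lemma}\label{lem:split}
Let $R$ be a set of $N$ items, let $T_1,\ldots,T_Q\subseteq R$, and let $k\ge2$. There are probability measures $\mu_1,\ldots,\mu_k$ on $R$ such that
\begin{enumerate}
\item[(a)] $\mu_c(T_j)=|T_j|/N$ for all $c$ and $j$;
\item[(b)] $\sum_c\mu_c(v)=k/N$ for all $v\in R$;
\item[(c)] each set $R_c=\{v:\mu_c(v)=k/N\}$ satisfies $\mu_c(R_c)\ge 1-k^2(Q+1)/N$.
\end{enumerate}
\end{lemma}

By (b), the sets $R_c$ are disjoint, and $\mu_{c'}$ vanishes on $R_c$ for $c'\ne c$. We postpone the proof and first apply the lemma. The instance is built on the formula $(\ell\vee z),(\bar\ell\vee\bar z),(z)$, in which making $\ell$ true leaves only two clauses satisfiable. This is the familiar example against deterministic online algorithms (see Yannakakis \cite{Yannakakis}). We spread $z$ over many variables and hide their polarities.

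\begin{theorem}\label{thm:sat}
Let $\delta>0$, $n\ge1/\delta$, and $1\le K\le n/2$. Suppose that a deterministic algorithm for submodular MAX SAT sets $x_1,\ldots,x_K$ after at most $\delta n$ queries. Then there is an instance with
$$w(S)=2\qquad\mbox{and}\qquad \OPT\ge3-48\delta,$$
in which every marginal value is at most $2/K$. The number of later queries is unrestricted.
\end{theorem}

\begin{proof}
Let $R=\{K+1,\ldots,n\}$ and $N=|R|\ge n/2$. For a set $T$ of literals, let $T^+=\{v\in R:x_v\in T\}$, $T^-=\{v\in R:\bar x_v\in T\}$, and $\rho(T)=(|T^+|+|T^-|)/(2N)$. Write $u\vee u'=1-(1-u)(1-u')$, and let $\mathbf 1_\ell$ indicate that $\ell\in T$. Run the algorithm on
$$w_0(T)=\rho(T)+\frac1K\sum_{i=1}^K\Big(\big(\mathbf 1_{x_i}\vee\rho(T)\big)+\big(\mathbf 1_{\bar x_i}\vee\rho(T)\big)\Big)$$
until it has set the first $K$ variables. Let $\ell_i$ be the literal of $x_i$ that it makes true.

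Apply Lemma \ref{lem:split} with $k=2$ to the sets $T^+$ and $T^-$ of all queries $T$ made so far. There are at most $2\delta n$ such sets, so $\mu_c(R_c)\ge1-24\delta$. Define
$$\alpha(T)=\tfrac12\big(\mu_1(T^+)+\mu_2(T^-)\big),\qquad \beta(T)=\tfrac12\big(\mu_2(T^+)+\mu_1(T^-)\big),$$
$$w(T)=\alpha(T)+\frac1K\sum_{i=1}^K\Big(\big(\mathbf 1_{\ell_i}\vee\alpha(T)\big)+\big(\mathbf 1_{\bar\ell_i}\vee\beta(T)\big)\Big).$$
Both $\alpha$ and $\beta$ are probability measures on literals. Hence $\mathbf 1_\ell\vee\alpha(T)=\sum_{\ell'}\alpha(\ell')(\mathbf 1_\ell\vee\mathbf 1_{\ell'})$, and similarly for $\beta$. So $w$ is the objective of a weighted formula with clauses of length at most two, and in particular it is monotone and submodular. A literal of one of the first $K$ variables has marginal value at most $1/K$. By (b), any other literal has marginal value at most $2/N\le2/K$.

By (a), $\alpha(T)=\beta(T)=\rho(T)$ for each query $T$ made so far. The algorithm therefore chooses $\ell_1,\ldots,\ell_K$ when it is run on $w$ as well. Every assignment has $\alpha+\beta=1$, so $w(S)=\alpha(S)+1+\beta(S)=2$. Now consider the assignment that makes every $\bar\ell_i$ true, sets the variables of $R_1$ true, and sets the rest of $R$ false. It has $\alpha\ge1-24\delta$, and its value is $2\alpha+1\ge3-48\delta$.
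\end{proof}

Taking $K=1$, we see that no deterministic fixed-order algorithm with $q=o(n)$ queries per item has a constant guarantee above $\frac23$. Taking $K=\lfloor\sqrt{n/q}\rfloor$ (with $q\ge1$) gives the same conclusion on instances whose marginal values tend to zero.

\proofof{Lemma \ref{lem:split}}
Consider the polytope of nonnegative vectors $(z_{vc})_{v\in R,\,c\in[k]}$ with
$$\sum_c z_{vc}=1\quad(v\in R),\qquad\quad \sum_{v\in T}z_{vc}=\frac{|T|}{k}\quad\big(c\in[k],\ T\in\{R,T_1,\ldots,T_Q\}\big).$$
It contains the constant vector $1/k$, so it has a vertex $z$. A vertex has at most $N+k(Q+1)$ nonzero coordinates. Each item has at least one, so at most $k(Q+1)$ items have more than one. Set $\mu_c(v)=kz_{vc}/N$. The equations show that these are probability measures satisfying (a) and (b). Outside $R_c$, the measure $\mu_c$ is supported on the items with more than one nonzero coordinate. Each of these has mass at most $k/N$, which gives (c).
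\qed

This vertex argument is standard in discrepancy theory \cite{BeckFiala}. Linear algebra has also been used for deterministic query lower bounds by Graur et al.\ \cite{GPRW} and by Plevrakis, Ragavan, and Weinberg \cite{PRW}.

\section{The Bound for Unconstrained Maximization}
\label{sec:usm}

We now need a replacement for the three-clause formula. It will be a function of one bit $x$ and a point in the convex set
$$\Omega=\{(d,s,y):\ 0\le d\le1,\ |y|\le\min(s,1-s)\}.$$
Here $d$ and $s$ stand for the densities of a set in two classes of items, and $y$ for its imbalance across a hidden bisection of the second class. Fix $\eta=10^{-5}$, and let
$$\pi=\pi(s,y)=s^2-(|y|-\eta)_+^2,\qquad \phi(s)=3s-s^3.$$
For the two values of $x$ we define
\begin{align*}
F_1(d,s,y)&=20(s-\pi)+\phi(1-s),\\
F_0(d,s,y)&=20(s-\pi)+d\,(3-\pi).
\end{align*}

The term $s-\pi$ is the hard function of Feige, Mirrokni, and Vondr\'ak \cite{FMV}. It is at most $\frac14$ while $|y|\le\eta$, and it is almost $\frac12$ on either side of the hidden bisection. The class measured by $d$ matters only if $x=0$. The function $\phi$ is chosen to conceal this asymmetry: if $d=s$ and $|y|\le\eta$, then $F_x(d,s,y)=G_x(s)$, where
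$$G_0(s)=20s(1-s)+\phi(s),\qquad G_1(s)=G_0(1-s).$$
Thus, as long as the classes are not told apart, the function appears to be invariant under complementation.

\begin{lemma}\label{lem:gadget}
Let $d$ and $s$ be probability measures on a finite set $R$. Let $y:R\to\mathbb R$ satisfy $y(R)=0$ and $|y(v)|\le s(v)$ for all $v$. Let $i\notin R$, and identify a subset of $R+i$ with a pair $(x,T)$, where $x$ indicates whether it contains $i$ and $T$ is its part in $R$. Then
$$(x,T)\mapsto F_x\big(d(T),s(T),y(T)\big)$$
is nonnegative and submodular.
\end{lemma}

We derive our main theorem from this lemma and then return to its proof.

\begin{theorem}\label{thm:usm}
There is an absolute constant $\delta>0$ such that the following holds for $n\ge1/\delta$ and $1\le K\le n/2$. Suppose that a deterministic algorithm for unconstrained submodular maximization decides items $1,\ldots,K$ after at most $\delta n$ queries, and makes at most $2^{\delta n}$ queries in all. Then there is a nonnegative submodular function with
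$$w(S)<0.495\cdot\OPT,$$
all of whose marginal values are $O(\OPT/K)$ in absolute value.
\end{theorem}

\begin{proof}
Let $R=\{K+1,\ldots,n\}$ and $N=|R|\ge n/2$. Write a subset of $V$ as $(x,T)$ with $x\in\{0,1\}^K$ and $T\subseteq R$. Run the algorithm on
$$w_0(x,T)=\frac1K\sum_{i=1}^K G_{x_i}(|T|/N)$$
until it has decided the first $K$ items, and let $I\subseteq[K]$ be the set that it includes. Apply Lemma \ref{lem:split} with $k=3$ to the parts $T$ of the queries made so far. This gives $\mu_1,\mu_2,\mu_3$ with $\mu_c(R_c)\ge1-36\delta$.

Let $\bar T=R\setminus T$. For any $y$ with $y(R)=0$ and $|y(v)|\le\mu_3(v)$, define
\begin{align*}
w^y(x,T)={}&\frac1K\sum_{i\in I}F_{x_i}\big(\mu_1(T),\mu_3(T),y(T)\big)\\
&+\frac1K\sum_{i\in[K]\setminus I}F_{1-x_i}\big(\mu_2(\bar T),\mu_3(\bar T),y(\bar T)\big).
\end{align*}
Each term is a function from Lemma \ref{lem:gadget}, possibly with its argument complemented. So $w^y$ is nonnegative and submodular.

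Let $w_1$ be the function $w^y$ for $y\equiv0$. By Lemma \ref{lem:split}(a) and the identity $G_{1-x}(1-s)=G_x(s)$, the functions $w_1$ and $w_0$ agree on all queries made so far. Hence the algorithm also chooses $I$ when it is run on $w_1$. Complete this run, and let $\mathcal T$ consist of the parts in $R$ of all its queries and of its output. Then $|\mathcal T|\le2^{\delta n}+1$.

Next we choose $y$. Arrange the items of $R_3$ in pairs, leaving out at most one. There are at most $N/6$ pairs. Independently for each pair, give one item the value $3/N$ and the other $-3/N$, at random. Set $y=0$ elsewhere. For a fixed $T$, the quantity $y(T)$ is a sum of at most $N/6$ independent terms, each with mean zero and absolute value at most $3/N$. Hoeffding's inequality gives
$$\Pr\big[\,|y(T)|>\eta\,\big]\le2e^{-\eta^2N/3}\le2e^{-\eta^2n/6}.$$
Since $\delta n\ge1$, we have $2|\mathcal T|\le2^{3\delta n}$. So if $\delta\le\eta^2/18$, some choice of $y$ has $|y(\bar T)|=|y(T)|\le\eta$ for all $T\in\mathcal T$. Fix it, and let $w=w^y$. Then $w$ agrees with $w_1$ on every query of the run and on its output, so the algorithm has the same run on $w$.

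The output has $x_i=1$ exactly for $i\in I$. Each term of $w(S)$ is therefore a value of $G_1$, and
$$w(S)\le\max_{0\le s\le1}G_0(s)=\max_{0\le s\le1}\,(23s-20s^2-s^3).$$
We have $G_0(0.55)=6.433625$, $G_0'(0.55)=0.0925$, and $G_0''\le-40$ on $[0,1]$. Thus
$$w(S)\le6.433625+0.0925^2/80<6.434.$$

For the optimum, reverse all $K$ decisions and take $T=R_1\cup\{v:y(v)>0\}$. Then
$$\mu_1(T)\ge1-36\delta,\qquad \mu_2(\bar T)=1,\qquad \tfrac12-21\delta\le\mu_3(T)=y(T)\le\tfrac12.$$
Every term of $w$ is now a value of $F_0$ at distance $O(\delta)$ from one of the points $(1,\frac12,\pm\frac12)$. At these points $\pi\le\eta$, and so $F_0=13-21\pi\ge13-21\eta$. Since $F_0$ is Lipschitz on $\Omega$, we get $\OPT\ge12.999$ once $\delta$ is small enough. Finally, $6.434<0.495\cdot12.999$.

One of the first $K$ items changes $w$ by at most $3/K$. An item of $R$ changes each argument of $F_0$ and $F_1$ by at most $3/N$, so it changes $w$ by $O(1/N)=O(1/K)$.
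\end{proof}

With $K=1$, the theorem applies for large $n$ to every deterministic fixed-order algorithm with $\delta n$ queries per item. This answers the question of \cite{PWZ}.

\proofof{Lemma \ref{lem:gadget}}
We have $|y(T)|\le s(T)$ and $|y(T)|=|y(R\setminus T)|\le1-s(T)$, so all arguments lie in $\Omega$. On $\Omega$ we have $0\le\pi\le s^2\le s\le1$, and $\phi\ge0$ on $[0,1]$. Hence $F_0$ and $F_1$ are nonnegative.

Call a vector $e=(e_d,e_s,e_y)$ {\em admissible} if $e_d\ge0$ and $|e_y|\le e_s$. Adding an item of $R$ to $T$ moves the argument by an admissible vector. The functions $\pi$, $F_0$, and $F_1$ are continuously differentiable; let $D_e$ denote the derivative in direction $e$. We claim that for admissible $e$ the following hold on $\Omega$:
\begin{enumerate}
\item[(i)] $D_eF_0$ and $D_eF_1$ are nonincreasing in every admissible direction;
\item[(ii)] $D_eF_1\le D_eF_0$.
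\end{enumerate}
The marginal value of an item of $R$ is the integral of $D_eF_x$ along a segment, and $\Omega$ is convex. So (i) gives the submodular inequality for two items of $R$, and (ii) gives it for $i$ and an item of $R$. It remains to prove (i) and (ii).

Let $r(y)=\mathrm{sgn}(y)(|y|-\eta)_+$. This function is $1$-Lipschitz, and $|r(y)|\le|y|$. We have $D_e\pi=2(s\,e_s-r(y)e_y)$, and hence
\begin{equation}\label{eq:pi}
0\le D_e\pi\le2(s+|y|)\,e_s\le\min(4s,2)\,e_s.
\end{equation}
A move by an admissible vector $e'$ increases $D_e\pi$ by at least $2(e'_se_s-|e'_y||e_y|)\ge0$. Thus $d$, $s$, $\pi$, and $D_e\pi$ are all nonnegative and are nondecreasing in admissible directions. Since $\phi'(1-s)=3s(2-s)$,
\begin{align*}
D_eF_1&=20(e_s-D_e\pi)-3s(2-s)\,e_s,\\
D_eF_0&=20(e_s-D_e\pi)+(3-\pi)\,e_d-d\,D_e\pi.
\end{align*}
Every term on the right, taken with its sign, is nonincreasing in admissible directions. This proves (i). By (\ref{eq:pi}),
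$$D_eF_0-D_eF_1\ge\big(3s(2-s)-\min(4s,2)\big)\,e_s.$$
For $s\le\frac12$ we have $3s(2-s)\ge\frac92s$, and for $s\ge\frac12$ we have $3s(2-s)\ge\frac94$. This proves (ii).
\qed

\section{Query Bounds Independent of $n$}
\label{sec:third}

Fix any function $q:\mathbb N\to\mathbb N$, and suppose that the algorithm makes at most $q(i)$ queries before its $i$th decision, whatever $n$ is. This covers algorithms with a constant number of arbitrary queries per item. It also covers the online myopic algorithms of \cite{HB}, for which $q(i)=2^{i+1}$ suffices.

The adversary will keep a pool of items that no query has separated. Because the order is fixed, the pool has to be large compared with its first element. We use a notion of largeness in the style of Paris and Harrington \cite{PH}. Call a finite set $P\subseteq\mathbb N$ {\em $0$-large} if $|P|\ge2$. Call it {\em $(r+1)$-large} if it is nonempty and every coloring of $P-\min P$ with $2^{q(\min P)}$ colors has an $r$-large color class. Every $r$-large set has at least two elements.

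\begin{lemma}\label{lem:large}
For every $r$, the set $[n]$ is $r$-large for all sufficiently large $n$.
\end{lemma}

Assuming the lemma for now, we obtain a tight bound.

\begin{theorem}\label{thm:third}
For every function $q$ and integer $m\ge1$, the following holds for all sufficiently large $n$. If a deterministic fixed-order algorithm makes at most $q(i)$ queries before its $i$th decision, for every $i$, then there is a nonnegative submodular function on $n$ items with
$$w(S)\le\frac{m+1}{3m+1}\,\OPT.$$
\end{theorem}

\begin{proof}
Let $[n]$ be $(2m-1)$-large. The adversary keeps a pool $P$, initially $[n]$, and a set $C$ of special items, initially empty. Let $I$ and $E$ be the sets of special items that the algorithm has included and excluded so far.

A round begins with an $(r+1)$-large pool of undecided items. The adversary moves $z=\min P$ from $P$ to $C$ and sets
$$a(z)=m-|I|,\qquad b(z)=m-|E|.$$
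The round ends when $z$ is decided, so it contains at most $q(z)$ queries. The adversary maintains this invariant: if $j$ of these $q(z)$ queries remain, then every coloring of $P$ with $2^j$ colors has an $r$-large class.

On a query $T$, the adversary replaces $P$ by $P\setminus T$ or by $P\cap T$. One of the two choices preserves the invariant. Otherwise each part would have a coloring with $2^{j-1}$ colors and no $r$-large class, and together these would give such a coloring of $P$ with $2^j$ colors. The adversary answers $a(C\cap T)$ in the first case and $b(C\setminus T)$ in the second. At the end of the round, the constant coloring shows that $P$ is $r$-large. The items of $P$ come after $z$, so they are still undecided.

The rounds stop as soon as $|I|=m$ or $|E|=m$, which takes at most $2m-1$ rounds. Choose distinct items $v,v'$ in the final pool. Let $A=m(m+1)/2$, so that $a(I)\le A$ and $b(E)\le A$. For $U\subseteq C$, let $L(U)=a(U\cap E)+b(I\setminus U)$. Writing $U=T\cap C$, define
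$$w(T)=\begin{cases}
a(U)&\mbox{if } v\notin T,\ v'\notin T,\\
A+L(U)&\mbox{if } v\in T,\ v'\notin T,\\
A&\mbox{if } v\notin T,\ v'\in T,\\
b(C\setminus U)&\mbox{if } v\in T,\ v'\in T.
\end{cases}$$
This agrees with every answer given. Indeed, just after a query the pool contains $v$, $v'$, and all later special items. The queried set contains none of them in the first case above and all of them in the second.

The function $w$ is nonnegative, and each of its four cases is affine in $U$. The marginal value of a special item $z$ is $a(z)$ in the first case and $-b(z)$ in the last, and it lies between these two numbers in the other cases. This gives the submodular inequality for all pairs except $v,v'$. For that pair we need $a(U)+b(C\setminus U)\le2A+L(U)$. This holds because the left side equals $a(U\cap I)+b(E\setminus U)+L(U)$.

The algorithm's solution has $U=I$, and $L(I)=0$, so $w(S)\le A$. On the other hand, $w(E+v)=A+a(E)+b(I)$. The product $(m-|I|)(m-|E|)$ drops by $b(z)$ when $z$ is included and by $a(z)$ when $z$ is excluded. It starts at $m^2$ and ends at $0$, so $a(E)+b(I)=m^2$. The theorem follows, since $A/(A+m^2)=(m+1)/(3m+1)$.
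\end{proof}

\proofof{Lemma \ref{lem:large}}
By induction on $r$, an $r$-large set stays $r$-large when we append elements above its maximum. It therefore suffices to show that every infinite set $Z\subseteq\mathbb N$ has an $r$-large initial segment. This is clear for $r=0$.

Assume the statement for $r$, and suppose that $Z$ has no $(r+1)$-large initial segment. Let $z=\min Z$. Then every finite initial segment of $Z-z$ has a coloring with $2^{q(z)}$ colors and no $r$-large class. By our first observation, the restriction of such a coloring to a shorter initial segment has the same property. K\"onig's lemma gives a coloring of $Z-z$ whose restrictions to all finite initial segments have this property. One of its classes is infinite, and so has an $r$-large initial segment. That segment is a class of one of the restrictions, which is a contradiction.
\qed

\section{The Algorithms and their Analysis}
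\label{sec:alg}

We now show how far the hypotheses of the lower bounds are needed. We use the bound of \cite{PWZ} together with the hybrid solutions of \cite{BFNS}. After $i$ decisions, let $X_i$ be the set of chosen items or literals. Let $Y_i$ be $X_i$ together with all undecided items, or with both literals of all undecided variables. Define
$$B_i=\tfrac12\big(\lambda\,w(X_i)+\lambda^{-1}w(Y_i)\big).$$
For submodular MAX SAT we always take $\lambda=1$. For unconstrained maximization we allow any $\lambda>0$; such weightings of double greedy are known (see, for example, \cite{BF24}).

Write $X=X_{i-1}$ and $Y=Y_{i-1}$. In the unconstrained problem, let $a=w(i\mid X)$ and $b=-w(i\mid Y-i)$. For submodular MAX SAT, let
$$a=w(x_i\mid X)-w(\bar x_i\mid Y-\bar x_i),\qquad b=w(\bar x_i\mid X)-w(x_i\mid Y-x_i).$$
In both cases submodularity gives $a+b\ge0$. The {\em gain} $B_i-B_{i-1}$ is $\lambda a/2$ if $x_i=1$ and $b/(2\lambda)$ if $x_i=0$. Let $O_i$ be the solution that follows our first $i$ decisions and agrees with $O$ afterwards. The {\em loss} of step $i$ is $w(O_{i-1})-w(O_i)$. It is zero if the decision agrees with $O$.

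\begin{lemma}\label{lem:loss}
If the decision in step $i$ disagrees with $O$, then the loss is at most $b$ when $x_i=1$ and at most $a$ when $x_i=0$. Moreover, there are numbers $c_i\ge0$, depending only on $w$ and $O$, such that $\sum_ic_i\le2\,\OPT$ and the loss of step $i$ is at most $c_i$ for every sequence of decisions.
\end{lemma}

\begin{proof}
Let $O_{>i}$ be the part of $O$ with indices above $i$, and let $H=X\cup O_{>i}$.

In the unconstrained problem, excluding $i\in O$ loses $w(i\mid H)$. This is at most $a$, and it is also at most $c_i=w(i\mid O_{>i})$. Including $i\notin O$ loses $-w(i\mid H)$. This is at most $b$, and it is also at most $c_i=-w(i\mid O\cup[i-1])$. Since $O$ is optimal, $c_i\ge w(i\mid O-i)\ge0$ in the first case and $c_i\ge-w(i\mid O)\ge0$ in the second. The two kinds of $c_i$ telescope to $w(O)-w(\emptyset)$ and $w(O)-w(V)$.

For submodular MAX SAT, let $\ell$ be the literal of $x_i$ in $O$. Choosing $\bar\ell$ loses $w(\ell\mid H)-w(\bar\ell\mid H)$. This is at most $w(\ell\mid X)-w(\bar\ell\mid Y-\bar\ell)$, as claimed. By monotonicity it is also at most $c_i=w(\ell\mid O_{>i})\ge0$, and these numbers sum to $\OPT$.
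\end{proof}

With $\lambda=1$, always taking the larger gain makes the loss at most twice the gain. Summing gives $\OPT-w(S)\le2w(S)-2B_0$. We have $B_0\ge0$, and $B_0\ge\OPT/2$ for submodular MAX SAT. This recovers the guarantees $\frac13$ and $\frac23$ of deterministic double greedy, so the constants in Theorems \ref{thm:sat} and \ref{thm:third} are optimal.

To do better we maintain $k$ solutions at once. The method, including the sorting step below, is that of Buchbinder and Feldman \cite{BF}, who also proposed keeping the number of solutions small to save queries. We claim no novelty for the resulting $O(n/\epsilon)$ query bound. We give the proof because we need a version that covers both problems and all $\lambda$.

\begin{lemma}\label{lem:copies}
For every $k\ge1$, one can deterministically build $k$ solutions in the fixed order, with $O(k)$ queries per item, so that their average value is at least
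$$\frac{2\lambda}{(1+\lambda)^2}\left(\Big(1-\frac2k\Big)\OPT+B_0\right).$$
\end{lemma}

We draw three consequences before proving the lemma.

\begin{theorem}\label{thm:linear}
For every $\epsilon>0$, the guarantees $\frac12-\epsilon$ for unconstrained maximization and $\frac34-\epsilon$ for submodular MAX SAT are achieved by deterministic fixed-order algorithms with $O(n/\epsilon)$ queries in all. They are also achieved by fixed-order algorithms that use $\lceil\log_2(1/\epsilon)\rceil$ random bits and $O(1/\epsilon)$ queries per item.
\end{theorem}

\begin{proof}
Take $\lambda=1$ and $k=2^{\lceil\log_2(1/\epsilon)\rceil}$. The average value is at least $(\frac12-\frac1k)\OPT+\frac12B_0$. The deterministic algorithm builds all $k$ solutions before its first decision and then follows the best one. The randomized algorithm picks one of the $k$ indices in advance and follows that solution as it is built.
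\end{proof}

The next theorem shows that the bound of $\frac13$ does not extend to the whole sublinear range.

\begin{theorem}\label{thm:fourninths}
For every $\epsilon>0$, there is a deterministic fixed-order algorithm for unconstrained maximization with guarantee $\frac49-\epsilon$ and $O(n/(\epsilon\log n))$ queries per item.
\end{theorem}

\begin{proof}
Assume $n\ge4$. Let $h=\lfloor\frac12\log_2n\rfloor$ and $R=V\setminus[h]$. Query $w(U)$ and $w(U\cup R)$ for all $U\subseteq[h]$, which takes at most $2\sqrt n$ queries. Let $M$ be the largest answer. By complementing the argument of $w$ if necessary, we may assume that $M=w(U)$ with $U\subseteq[h]$.

Decide the first $h$ items according to $U$. Meanwhile, apply Lemma \ref{lem:copies} with $\lambda=2$ and $k=\lceil2/\epsilon\rceil$ to the function $w'(T)=w(U\cup T)$ on $R$. Spread its $O(kn)$ queries evenly over the intervals that follow the first $h$ decisions. On $R$, follow the best of the $k$ solutions.

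Let $\OPT'$ be the maximum of $w'$. By submodularity and the choice of $U$,
$$w(O\cup U)\le w\big(U\cup(O\cap R)\big)+w\big(U\cup(O\cap[h])\big)-w(U)\le\OPT'.$$
The sets $O\cup U$ and $O\cup R$ intersect in $O$, so $\OPT\le w(O\cup U)+w(O\cup R)\le\OPT'+M$. The initial bound $B_0$ for $w'$ is at least $w'(\emptyset)=M$. Hence
$$w(S)\ge\tfrac49\big((1-\epsilon)\OPT'+M\big)\ge\tfrac49(1-\epsilon)\OPT.$$
\end{proof}

If the algorithm may choose the order, the dependence on $n$ disappears. The idea is to find a steady supply of items that are safe to exclude, and to use these decisions to buy time for the rest of the computation.

\begin{theorem}\label{thm:order}
For every $\epsilon>0$, there is a deterministic algorithm for unconstrained maximization with guarantee $\frac12-\epsilon$ that decides the items irrevocably in an order of its own choice. It makes $O(\epsilon^{-4})$ queries before its first decision and between any two consecutive decisions.
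\end{theorem}

\begin{proof}
Let $m=\lceil2/\epsilon\rceil$. Divide the items into batches of size $m^2+1$, leaving aside at most $m^2$ items. We maintain disjoint sets $A_1,\ldots,A_m$, initially empty, and process the batches one at a time.

Within a batch, for each $j=1,\ldots,m$, we repeat the following step $m$ times. We remove from the batch an item $v$ that maximizes $w(v\mid A_j)$, and we add it to $A_j$ if this value is positive. These steps are only bookkeeping and decide nothing. They take $O(m^4)$ queries per batch and leave one item of the batch. Let $Z$ be the set of these leftover items.

We claim that excluding all of $Z$ costs at most $2\,\OPT/m$. Let $A_j$ now denote the final sets. An item $z\in Z$ was a candidate in every step of its batch. So each of the $m$ steps for $j$ in that batch increased the value of the $j$th set by at least $w(z\mid A_j)_+$. It follows that
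$$\sum_{z\in Z}w(z\mid A_j)_+\le\frac{w(A_j)-w(\emptyset)}{m}\le\frac{\OPT}{m}\qquad\mbox{for every }j.$$
Since the sets $A_j$ are disjoint,
$$\sum_{j=1}^m\big(w(O\cup A_j)-w(O)\big)\ge w(O\cup A_1\cup\cdots\cup A_m)-w(O)\ge-\OPT.$$
Thus $w(O\cup A_j)\ge(1-\frac1m)\OPT$ for some $j$. The set $(O\setminus Z)\cup A_j$ avoids $Z$, and by submodularity its value is at least
$$w(O\cup A_j)-\sum_{z\in Z}w(z\mid A_j)_+\ge\Big(1-\frac2m\Big)\OPT.$$
This proves the claim.

The algorithm excludes the leftover item of every second batch as soon as it finds it, and it holds the other items of $Z$ in reserve. If $Z\ne\emptyset$, the reserve has $\Omega(n/m^2)$ items. The algorithm then applies Lemma \ref{lem:copies} to $V\setminus Z$ with $\lambda=1$ and $k=m$. This takes $O(mn)$ queries, during which it excludes one reserved item after every $O(m^3)$ queries. (If $Z=\emptyset$, then $n\le m^2$ and the whole computation takes $O(m^3)$ queries.) Finally, it decides all remaining items according to the best of the $m$ solutions. The value obtained is at least $(\frac12-\frac1m)(1-\frac2m)\OPT\ge(\frac12-\epsilon)\OPT$.
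\end{proof}

\proofof{Lemma \ref{lem:copies}}
We make the $k$ decisions of step $i$ so that their total loss is at most their total gain plus $c_i$. Each solution has its own pair $(a,b)$. If $b\le0$, we set $x_i=1$ in that solution. Otherwise, if $a\le0$, we set $x_i=0$. In these solutions the gain is nonnegative and the loss is nonpositive.

Number the remaining solutions $1,\ldots,r$ so that $a_1/b_1\ge\cdots\ge a_r/b_r$. If we set $x_i=1$ in exactly the first $p$ of them, their total gain is
$$g_p=\frac{\lambda}{2}\sum_{j\le p}a_j+\frac1{2\lambda}\sum_{j>p}b_j.$$
By the ordering and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\Big(\sum_{j\le p}b_j\Big)\Big(\sum_{j>p}a_j\Big)\le\Big(\sum_{j\le p}a_j\Big)\Big(\sum_{j>p}b_j\Big)\le g_p^2.
\end{equation}

If $\sum_{j\le r}b_j\le g_r$, we set $x_i=1$ in all $r$ solutions. By Lemma \ref{lem:loss}, their total loss is at most $g_r$.

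Otherwise let $p\ge1$ be the least index with $\sum_{j\le p}b_j>g_p$. Then $\sum_{j<p}b_j\le g_{p-1}$, and (\ref{eq:amgm}) gives $\sum_{j>p}a_j\le g_p$. We set $x_i=1$ for $j<p$ and $x_i=0$ for $j>p$. We decide solution $p$ so that the total gain is $\max(g_{p-1},g_p)$. Only one of the two groups $j<p$ and $j>p$ disagrees with $O$. By Lemma \ref{lem:loss}, the loss of that group is at most the total gain, and the loss of solution $p$ is at most $c_i$.

Let $\bar w$ be the average of the $k$ final values. In each solution, $B_n$ is $\frac12(\lambda+\lambda^{-1})$ times its value. Summing over the steps and dividing by $k$, we get
$$\OPT-\bar w\le\frac{\lambda+\lambda^{-1}}{2}\,\bar w-B_0+\frac2k\,\OPT,$$
which rearranges to the stated bound.
\qed

\section{Conclusions}
\label{sec:conc}

For deterministic fixed-order algorithms, approaching the guarantees of randomized double greedy takes a linear number of queries before the first decision. Two quantitative questions remain.

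The first is the exact guarantee for unconstrained maximization with $o(n)$ queries per item, which we have placed between $\frac49$ and $0.495$. It would also be interesting to know how slowly the number of queries per item can grow while still beating $\frac13$ by a constant. The universal sets of Adamczyk, Ueltzen, and Vondr\'ak \cite{AUV} may be relevant here, although they have polynomial rather than sublinear size.

The second question is whether a deterministic algorithm can achieve exactly $\frac12$ with $O(n)$ queries in all. Our adversary needs the number of early queries to be a small fraction of $n$, so a superlinear lower bound would require a different argument.

\begin{thebibliography}{99}

\bibitem{AUV} M.~Adamczyk, R.~Ueltzen, and J.~Vondr\'ak. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

\bibitem{AGR} Y.~Azar, I.~Gamzu, and R.~Roth. Submodular Max-SAT. In {\em Proc.\ ESA}, 2011.

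\bibitem{BL} A.~Bar-Noy and M.~Lampis. Online maximum directed cut. {\em Journal of Combinatorial Optimization}, 24, 2012.

\bibitem{BeckFiala} J.~Beck and T.~Fiala. ``Integer-making'' theorems. {\em Discrete Applied Mathematics}, 3, 1981.

\bibitem{BF} N.~Buchbinder and M.~Feldman. Deterministic algorithms for submodular maximization problems. {\em ACM Transactions on Algorithms}, 14, 2018. arXiv:1508.02157.

\bibitem{BF24} N.~Buchbinder and M.~Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. In {\em Proc.\ STOC}, 2024.

\bibitem{BFNS} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. {\em SIAM Journal on Computing}, 44, 2015. Preliminary version in {\em Proc.\ FOCS}, 2012.

\bibitem{FMV} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. {\em SIAM Journal on Computing}, 40, 2011.

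\bibitem{GPRW} A.~Graur, T.~Pollner, V.~Ramaswamy, and S.~M. Weinberg. New query lower bounds for submodular function minimization. In {\em Proc.\ ITCS}, 2020.

\bibitem{HB} N.~Huang and A.~Borodin. Bounds on double-sided myopic algorithms for unconstrained non-monotone submodular maximization. In {\em Proc.\ ISAAC}, 2014. arXiv:1312.2173.

\bibitem{MSV} V.~S. Mirrokni, M.~Schapira, and J.~Vondr\'ak. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In {\em Proc.\ EC}, 2008.

\bibitem{PH} J.~Paris and L.~Harrington. A mathematical incompleteness in Peano arithmetic. In {\em Handbook of Mathematical Logic}, North-Holland, 1977.

\bibitem{PB} N.~Pena and A.~Borodin. On the limitations of deterministic de-randomizations for online bipartite matching and max-sat. arXiv:1608.03182, 2016.

\bibitem{PRW} O.~Plevrakis, S.~Ragavan, and S.~M. Weinberg. On the cut-query complexity of approximating max-cut. In {\em Proc.\ ICALP}, 2024.

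\bibitem{Poloczek} M.~Poloczek. Bounds on greedy algorithms for MAX SAT. In {\em Proc.\ ESA}, 2011.

\bibitem{PSWZ} M.~Poloczek, G.~Schnitger, D.~P. Williamson, and A.~van Zuylen. Greedy algorithms for the maximum satisfiability problem: Simple algorithms and inapproximability bounds. {\em SIAM Journal on Computing}, 46, 2017.

\bibitem{PWZ} M.~Poloczek, D.~P. Williamson, and A.~van Zuylen. On some recent MAX SAT approximation algorithms. arXiv:1308.3405, 2013.

\bibitem{Yannakakis} M.~Yannakakis. On the approximation of maximum satisfiability. {\em Journal of Algorithms}, 17, 1994.

\end{thebibliography}

\end{document}
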